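# A local search approximation scheme and a sharp threshold for the minmax regret spanning tree problem with near-Euclidean costs in the plane

Claude

*Autonomous unpublished manuscript*

**Abstract** The minmax regret minimum spanning tree problem is studied for complete graphs on points in the plane, where each cost interval stays within a fixed factor $\alpha>1$ of the edge length $d$. Suppose that each interval meets $[d,\beta d]$ for a fixed $\beta<\sqrt2$, as happens when it contains $d$. It is shown that, for large $k$, every local minimum of the $k$-exchange neighborhood is within a factor $1+O(1/\log k)$ of the optimum, and that iterative improvement is a polynomial time approximation scheme. The rate is tight, and these instances are NP-hard. For $\alpha\ge\beta>\sqrt2$ the problem is as hard to approximate as in general graphs, and local minima can be almost $5/4$ times the optimum for every $k$. For the cost ranges of the benchmark class *Mo(p)* the threshold is $p=1-1/\sqrt2$. For random points and random intervals from these ranges, the guarantee holds with high probability for every fixed $p\in(0,1)$.

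**Keywords** spanning tree · minmax regret · interval data · local search · approximation scheme

## 1 Preliminaries

Let $G=(V,E)$ be an undirected graph with $n$ nodes and a cost vector $c\in\mathbb R^E$. Input graphs are simple and connected, but auxiliary graphs need not be. We write $F(B,c)=\sum_{e\in B}c_e$, and $F^*(c)$ for the minimum cost of a spanning tree (of a maximal forest, if the graph is disconnected). Symmetric difference is denoted by $\oplus$.

An edge is *present at level* $t$ if $c_e\le t$. Let $\kappa_t(c)$ be the number of components of the spanning subgraph formed by the present edges. By the greedy algorithm, exactly $n-\kappa_t(c)$ edges of a minimum spanning tree are present at level $t$. This gives the well known formula (cf. [6])

$$F^*(c')-F^*(c)=\int_{-\infty}^{\infty}\big(\kappa_t(c')-\kappa_t(c)\big)\,dt. \tag{1}$$

Any spanning trees $T$ and $B$ have two exchange properties [4]:

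- **(E1)** For each $e\in T\oplus B$ there is $f\in T\oplus B$ such that $T\oplus\{e,f\}$ and $B\oplus\{e,f\}$ are spanning trees.
- **(E2)** There is a bijection $e\mapsto e'$ from $T\setminus B$ to $B\setminus T$ such that each $T\oplus\{e,e'\}$ is a spanning tree.

The next lemma bounds the interaction between a change of few costs and a small change of all costs.

**Lemma 1** *Let $c,x,y\in\mathbb R^E$, where $x$ has at most $q$ nonzero entries. Then*
$$|F^*(c+x+y)-F^*(c+y)-F^*(c+x)+F^*(c)|\le 2q\|y\|_\infty.$$

*Proof* By telescoping, we may assume that $x$ is supported on one edge $e$, which is not a loop. Let $b\le\infty$ be the first level at which the other edges connect the ends of $e$. By (1),
$$F^*(c+x)-F^*(c)=\min\{c_e+x_e,b\}-\min\{c_e,b\}.$$
Adding $y$ to $c$ moves each minimum by at most $\|y\|_\infty$. □

A *division* of a graph is a partition of its edges into *regions*. A *boundary node* is a node incident to more than one region. The *total boundary* is the number of boundary nodes of a region, summed over all regions.

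**Proposition 1** ([1,11], see [7, Theorem 3.3]) *For every $r\ge2$, an $m$-node graph excluding a fixed minor has a division with at most $r$ nodes in each region and total boundary $O(m/\sqrt r)$.*

For $Y\subseteq E$, let $x_Y$ agree with $x$ on $Y$ and be zero elsewhere.

**Lemma 2** *Let $g(Y)=F^*(c+x_Y)-F^*(c)$. If a division $H_1,\dots,H_m$ has total boundary $b$, then $|g(E)-\sum_a g(H_a)|\le4b\|x\|_\infty$.*

*Proof* Give each region a private copy of each of its boundary nodes, and join the copy to the original node by a new edge of very low cost. By (1), this does not change $g$. Also by (1), deleting a new edge has the same effect on $g$ as giving it a very high cost. So, by Lemma 1, deleting $q$ new edges changes any value of $g$ by at most $2q\|x\|_\infty$.

Let $g_a$ be the value of $g(H_a)$ computed in the graph $H_a$ alone. Deleting the $b_a$ new edges at $H_a$ isolates this region, so $|g(H_a)-g_a|\le2b_a\|x\|_\infty$. Deleting all new edges gives $|g(E)-\sum_a g_a|\le2b\|x\|_\infty$. Adding these inequalities proves the lemma. □

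## 2 Minmax regret minimum spanning tree problem in the plane

Each edge now has a cost interval $[\underline c_e,\overline c_e]$ of *width* $w_e=\overline c_e-\underline c_e$, and $w(X)=\sum_{e\in X}w_e$. A *scenario* selects one cost from each interval. The *maximal regret* of a spanning tree is
$$Z(T)=\max_S\{F(T,S)-F^*(S)\},$$
and $OPT$ is the least value of $Z(T)$.

For any $X\subseteq E$, let $S_X$ be the scenario with upper costs on $X$ and lower costs elsewhere. It is known [24] that $Z(T)=F(T,S_T)-F^*(S_T)$. Comparing two trees $T$ and $O$ under $S_T$ and under $S_O$, we get
$$w(T\oplus O)\le Z(T)+Z(O). \tag{2}$$

Let $G$ be the complete graph on a finite set $V\subset\mathbb R^2$, and let $d_e$ be the length of $e$. For $\alpha\ge\beta\ge1$ we define three classes of instances.

- In an *$\alpha$-instance*, each interval is contained in $[d_e/\alpha,\alpha d_e]$.
- An *$(\alpha,\beta)$-instance* is an $\alpha$-instance in which each interval meets $[d_e,\beta d_e]$. For $\beta=1$, this says that the Euclidean lengths form a possible scenario.
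- In an *Mo(p)-instance*, where $0<p<1$, we have $(1-p)d_e\le\underline c_e\le d_e$ and $\overline c_e\le(1+p)d_e$.

The last class has the cost ranges of the benchmark used in [14,20]. After its coordinates are multiplied by $1-p$, an *Mo(p)*-instance becomes a $\big(\frac{1+p}{1-p},\frac1{1-p}\big)$-instance.

The length of a Euclidean minimum spanning tree of $V$ is denoted by $\ell(V)$. No lower bound on the widths is assumed, so $OPT$ can be arbitrarily small compared with $\ell(V)$.

## 3 Previous results on the problem

The problem was introduced in [24] and is strongly NP-hard [2,3]. It has no polynomial time approximation scheme (PTAS) unless P = NP [18]. In fact, it is NP-hard to approximate within $1.0025$ in simple graphs [16]. The algorithm AM, which returns a minimum spanning tree for the midpoint scenario, has ratio 2 [15]. We know of no better published ratio for any of the three classes above.

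Large instances have been attacked by simulated annealing [22] and by the tabu search of Kasperski, Makuchowski and Zieliński [14]. The latter authors asked how good a local minimum is. They constructed 1-exchange local minima with ratio tending to 2, yet found local minima to be very good in experiments on *Mo(p)* with $p=0.15$, $0.50$ and $0.85$. Their lower bounds could not certify this for most large instances.

Separator arguments give local search approximation schemes for several other problems [5,7,21]. The closest work is that of Le and Zheng [17] on feedback vertex sets, where forests are compressed before a division is applied, and of Cohen-Addad and Mathieu [8] on geometric problems, including tours through random points. We use this general plan together with the shifting idea of [13]. Two further obstacles arise here. The edges of good trees may cross, and all errors must be charged to the regret rather than to the cost of a tree.

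In Section 4 we prove that local search is a PTAS for $(\alpha,\beta)$-instances with any fixed $\alpha$ and $\beta<\sqrt2$ (Theorem 1). In Section 5 we show that neither the constant $\sqrt2$ nor the rate of convergence can be improved (Theorems 4 and 5).

## 4 Approximating the problem by local search

### 4.1 Neighborhood function and a relaxation

The *$k$-exchange neighborhood* $N_k(T)$ consists of all spanning trees $T'$ with $|T\setminus T'|\le k$. Let
$$\Delta_k(T)=Z(T)-\min_{T'\in N_k(T)}Z(T')\ge0.$$
We call $T$ a *$k$-local minimum* if $\Delta_k(T)=0$.

We first remove the spanning tree constraint. For any $X\subseteq E$ and any spanning tree $B$, define
$$\Phi(X)=w(X)+F^*(S_{E\setminus X})-F^*(S_X),$$
$$\mathrm{ex}(B,X)=F(B,S_{E\setminus X})-F^*(S_{E\setminus X})\ge0.$$
The trees with $\mathrm{ex}(T,T)=0$ are the weak trees of [24]. We have $F^*(S_X)\le F^*(S_B)+w(X\setminus B)$ and $F(B,S_B)=F(B,S_{E\setminus X})+w(X\cap B)$. Therefore
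$$Z(B)\le\Phi(X)+\mathrm{ex}(B,X),\quad\text{with equality if }X=B. \tag{3}$$
In particular, $\Phi(T)\le Z(T)$ for every tree $T$, and a minimum spanning tree under $S_{E\setminus X}$ has maximal regret at most $\Phi(X)$. Hence
$$OPT=\min_{X\subseteq E}\Phi(X). \tag{4}$$

**Lemma 3** *For every spanning tree $T$ and every $k\ge1$:*

*(a) $Z(T)\le\Phi(T)+n\Delta_k(T)$;*

*(b) $\Phi(T)-\Phi(T\oplus Y)\le\Delta_k(T)$ whenever $|Y|\le k$.*

*Proof* (a) Apply (E2) to $T$ and a minimum spanning tree under $S_{E\setminus T}$. Then $\mathrm{ex}(T,T)=\sum_e(\underline c_e-\overline c_{e'})$. Replacing $e$ by $e'$ lowers the cost of $T$ by at least $\underline c_e-\overline c_{e'}$ in every scenario. So each term is at most $\Delta_k(T)$, and (3) gives the claim.

(b) Let $B$ be a spanning tree and $X'=X\oplus\{e\}$. We find $B'\in N_1(B)$ with $\mathrm{ex}(B',X')\le\mathrm{ex}(B,X)$. Put $c=S_{E\setminus X}$, and let $A$ be a minimum spanning tree under $S_{E\setminus X'}$. If $e\notin B\oplus A$, take $B'=B$ and $A'=A$. Otherwise take $B'=B\oplus\{e,f\}$ and $A'=A\oplus\{e,f\}$ from (E1). In both cases $e\notin B'\oplus A$, so
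$$\mathrm{ex}(B',X')=F(B',c)-F(A,c)=F(B,c)-F(A',c)\le\mathrm{ex}(B,X).$$

Starting from $B=X=T$ and repeating this step for each edge of $Y$, we obtain $B\in N_k(T)$ with $\mathrm{ex}(B,T\oplus Y)\le\mathrm{ex}(T,T)$. By (3), $Z(B)-Z(T)\le\Phi(T\oplus Y)-\Phi(T)$. □

### 4.2 Dividing a near-Euclidean tree

The constant $\sqrt2$ enters through the following lemma. Its bound does not depend on the size of the tree.

**Lemma 4** *Fix $\beta'<\sqrt2$. Let $U\subset\mathbb R^2$ be a finite set with mutual distances greater than 1. Consider a loopless multigraph on $U$ in which every two points are adjacent, with weights $d_e<\omega_e<\beta'd_e$ and a minimum spanning tree $M$. Let $L\ge2$, let $M'=\{e\in M:\omega_e\le L\}$, and let $Q$ be a set of edges shorter than $L$.*

*For every $k\ge8$, the graph $(U,M'\cup Q)$ has a division with at most $k$ edges of $Q$ in each region and total boundary $O(L^7|Q|k^{-1/6})$.*

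*Proof* All assumptions on distances are strict. We may therefore perturb the points, keeping the weights, so that no three are collinear and no three segments cross at one point. Until the last paragraph, parallel edges are treated as one edge. By a packing argument, each node of $M'\cup Q$ has degree $O(L^2)$, and each edge crosses $O(L^4)$ others.

Call the ends of the edges of $Q$ *terminals*. Let $R$ be the union of all paths in $M'$ between terminals. The *key nodes* are the terminals and the nodes of degree at least 3 in $R$. They split $R$ into paths, called *wires*. Each edge of $Q$ outside $R$ is also counted as a wire. There are at most $4|Q|$ key nodes and $5|Q|$ wires.

Let $\gamma=\beta'/\sqrt2<1$. An edge $e$ of a wire is *exposed* if all the edges on one side of $e$ along that wire have length at most $\gamma d_e$. In particular, the first and last edges are exposed. In each direction along a wire, the lengths of the edges exposed from that direction grow geometrically. So a wire has $O(\log L)$ exposed edges.

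We claim that if edges $ab$ and $uv$ of different wires cross, then one of them is exposed. We may assume that both lie in $R$ and that $d_{ab}\ge d_{uv}$. They are the diagonals of a convex quadrilateral, which has an angle of at least $\pi/2$. The squares of the two sides at that angle sum to at most $d_{ab}^2$. So some side, say $au$, has length at most $d_{ab}/\sqrt2$. Every edge $e$ on the path from $a$ to $u$ in $M$ then satisfies
$$d_e<\omega_e\le\omega_{au}<\gamma d_{ab}<\omega_{ab}.$$
Thus the path avoids $ab$ and lies in $M'$. Its ends lie in $R$, so the whole path lies in $R$. Since $u$ is not an interior node of the wire of $ab$, the path contains the entire part of that wire on the side of $a$. Hence $ab$ is exposed.

It follows that different wires cross $O(L^5|Q|)$ times in total. Shortcut the self-crossings of each wire to obtain a simple arc. The key nodes and the crossings between arcs form a planar graph with $O(L^5|Q|)$ nodes. Apply Proposition 1 with $r=\lfloor k^{1/3}\rfloor$, and select one edge from every wire whose arc contains a boundary node. This gives a set $C$ of $O(L^7|Q|/\sqrt r)$ pairs of nodes. Any path between terminals is a union of wires. So, after deleting $C$, each component contains at most $r$ terminals.

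Now restore the parallel edges, and add to $C$ the at most $|Q|/r$ pairs joined by more than $r$ edges of $Q$. Split the edges on each pair of $C$ into regions with at most $r$ edges of $Q$. This requires at most $|C|+|Q|/r$ regions, each having two nodes. The other regions are the components that remain. Each contains at most $r^3\le k$ edges of $Q$, and together they have at most $2|C|$ boundary nodes. □

### 4.3 Splitting a large move into small moves

We now show that any change of a tree can be split into small changes whose effects on $\Phi$ almost add up.

**Lemma 5** *Let $T$ be a spanning tree, $D\subseteq E$ and $k\ge2$. Consider either of two cases:*

*(A) an $(\alpha,\beta)$-instance with $\beta<\sqrt2$, and $\Lambda=Z(T)$;*

*(B) an $\alpha$-instance, and $\Lambda=\ell(V)$.*

*There is a partition $\mathcal P$ of $D$ into sets of at most $k$ edges such that*
$$\Big|\Phi(T\oplus D)-\Phi(T)-\sum_{P\in\mathcal P}\big(\Phi(T\oplus P)-\Phi(T)\big)\Big|=O\Big(\frac{w(D)+\Lambda}{\log k}\Big).$$
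*The constant depends only on $\alpha$ and, in case (A), on $\beta$.*

*Proof* In case (B) put $\beta=1$. Let $c$ be either $S_T$ or $S_{E\setminus T}$. Let $x$ move every cost of $c$ to the opposite end of its interval, and put $g(Y)=F^*(c+x_Y)-F^*(c)$. The *error* of a partition $\mathcal P$ of $Y$ is $|g(Y)-\sum_{P\in\mathcal P}g(P)|$. Since $w(T\oplus Y)-w(T)$ is additive in $Y$, it suffices to find one partition of $D$ with small error for both choices of $c$.

Adding $e$ to $Y$ changes $g(Y)$ by at most $w_e$, so the partition into singletons has error at most $2w(D)$. We may thus assume that $K=k^{1/192}$ is sufficiently large in terms of $\alpha$ and $\beta$.

*Step 1: separating costs and widths.* Let $\tau_i=K^{i+\sigma}$ for $i\in\mathbb Z$, where $\sigma\in[0,1)$. Let $D_0$ consist of the edges of $D$ whose interval is degenerate or contains some $\tau_i$. Partition the remaining edges into the classes
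$$D_{ij}=\{e\in D:\ [\underline c_e,\overline c_e]\subset(\tau_i,\tau_{i+1}),\ \ \tau_j\le w_e<\tau_{j+1}\},\qquad j\le i,$$
and put $D^j=\bigcup_iD_{ij}$.

Choose $\sigma$ uniformly at random. An interval contains some $\tau_i$ with probability at most $2\ln\alpha/\ln K$. If $w_e>0$, the largest $\tau_j\le w_e$ has expectation $w_e\int_0^1K^{-z}dz\le w_e/\ln K$. We can therefore fix $\sigma$ so that
$$w(D_0)+\sum_j\tau_j|D^j|=O(w(D)/\log K). \tag{5}$$

Making the edges of $D_0$ singletons causes an error of at most $2w(D_0)$. By (1), separating classes with different indices $i$ causes no error, since they affect disjoint ranges of levels. For fixed $i$, add the classes in increasing order of $j$. Earlier classes change each cost by less than $\tau_j$, so by Lemma 1 separating $D_{ij}$ causes an error of at most $2\tau_j|D_{ij}|$. All these errors are covered by (5). It remains to partition each $D_{ij}$.

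*Step 2: a tree with few additional edges.* Put $\delta_j=\tau_{j-2}$. For a scenario $S$, obtain the cost vector $S^{(j)}$ by subtracting $\delta_j$ from the cost of every edge of $T$. Let $B_j(S)$ be a minimum spanning tree under $S^{(j)}$. This tree attains the maximum in
$$h_j=\max_B\{F(T,S)-F(B,S)-\delta_j|B\setminus T|\}.$$
We have $0\le h_j\le Z(T)$ and $h_{j-1}\ge h_j+(\delta_j-\delta_{j-1})|B_j(S)\setminus T|$. Summing over $j$ gives
$$\sum_j\delta_j|B_j(S)\setminus T|\le2Z(T). \tag{6}$$

When partitioning $D_{ij}$, we use $c^{(j)}$ in place of $c$, keeping the same $x$. By Lemma 1, this changes the error by at most $4\delta_j|D_{ij}|$, which is again covered by (5).

Next we choose a reference tree $M_j$. In case (A), $s_e=\max\{\underline c_e,d_e\}$ defines a scenario, and we put $\rho=s^{(j)}$ and $M_j=B_j(s)$. In case (B), we put $\rho=d$ and let $M_j$ be a Euclidean minimum spanning tree. In both cases $M_j$ is a minimum spanning tree under $\rho$, and
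$$d_e-\delta_j\le\rho_e\le\beta d_e. \tag{7}$$

For each choice of $c$, extend $B_j(c)\setminus D^j$ to a minimum spanning forest $A_j(c)$ of $(V,E\setminus D^j)$ under $c^{(j)}$. This adds at most $|D^j|$ edges. Define
$$Q_j=D^j\cup\Big(\big(A_j(S_T)\cup A_j(S_{E\setminus T})\big)\setminus M_j\Big).$$
The set $M_j\cup Q_j$ contains $A_j(c)\cup D^j$. Hence, for every $Y\subseteq D^j$ and every $t$, all spanning subgraphs containing $M_j\cup Q_j$ have the same value of $\kappa_t(c^{(j)}+x_Y)$.

*Step 3: dividing one class.* Fix a nonempty $D_{ij}$, and rescale so that $\tau_{i-2}=1$. Then $\delta_j\le1$, and the intervals of $D_{ij}$ lie in $(K^2,K^3)$. For $Y\subseteq D_{ij}$, only the levels in $[K^2-1,K^3]$ contribute to $g(Y)$.

Call an edge *low* if $\rho_e\le2K$, *long* if $d_e>K^4$, and *medium* otherwise. By (7), every edge of length at most $K$ is low, and every low edge has length at most $2K+1$. For large $K$, all low edges and no long edges are present at the contributing levels, and all edges of $D_{ij}$ are medium. Call the components formed by the low edges *clusters*, and let $Q_{ij}$ be the set of medium edges of $Q_j$. By Step 2, we can compute $g(Y)$ after contracting the clusters and keeping only $Q_{ij}$ and the medium edges of $M_j$.

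Let $U$ be a maximal subset of $V$ with mutual distances greater than 1. Identify each point with a nearest point of $U$, which belongs to the same cluster, and discard the loops. The new length $\hat d_e$ of an edge differs from $d_e$ by at most 2. Define
$$\hat\rho_e=\begin{cases}\hat d_e&\text{if }d_e\le K,\\ \rho_e&\text{otherwise.}\end{cases}$$
Low edges still have weight at most $2K$, and all other weights are unchanged. So the resulting multigraph has a minimum spanning tree $\hat M$ consisting of low edges that span the clusters and of the edges of $M_j$ that are not low.

By (7), $1-3/K<\hat\rho_e/\hat d_e\le\beta/(1-2/K)$. For large $K$, the weights $\omega=\hat\rho/(1-3/K)$ therefore satisfy the assumption of Lemma 4 with $\beta'=(\beta+\sqrt2)/2$. Apply that lemma to $\hat M$, with $Q=Q_{ij}$ and $L=2K^4$. Only long edges of $\hat M$ are discarded. Thus the divided graph, with costs $c^{(j)}$, gives the correct values $g(Y)$ for all $Y\subseteq D_{ij}$.

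The total boundary is $O(K^{28}|Q_{ij}|k^{-1/6})=O(|Q_{ij}|/K^4)$. The regions partition $D_{ij}$ into sets of at most $k$ edges, and this partition does not depend on the choice of $c$. By Lemma 2, applied to $x_{D_{ij}}$, its error is
$$O(\tau_{j+1}|Q_{ij}|/K^4)=O(\tau_j|Q_{ij}|/K^3). \tag{8}$$

*Step 4: summing the errors.* By (8), it suffices to prove
$$\sum_{i,j}\tau_j|Q_{ij}|=O\big(K^2(w(D)+\Lambda)\big). \tag{9}$$
The edges of $Q_{ij}$ have lengths in $(\tau_{i-1},\tau_{i+2}]$. So, for fixed $j$, each edge belongs to at most three sets $Q_{ij}$. Also, $\sum_j\tau_j|D^j|\le w(D)$.

In case (A),
$$|Q_j|\le3|D^j|+|B_j(S_T)\setminus T|+|B_j(S_{E\setminus T})\setminus T|+|T\setminus B_j(s)|,$$
and (9) follows from (6), because $\tau_j=K^2\delta_j$.

In case (B), at most $3|D^j|$ edges of $Q_j$ lie outside the two trees $B_j(c)$. They contribute $O(w(D))$ to (9). An edge of $B_j(c)\cap Q_{ij}$ has cost greater than $\tau_{i-1}/\alpha-\tau_{i-2}\ge\alpha\tau_{i-2}$ under $c^{(j)}$. On the other hand, every edge of length at most $\tau_{i-2}$ is present at level $\alpha\tau_{i-2}$. Hence $|B_j(c)\cap Q_{ij}|\le n_i$, where $n_i$ counts the edges longer than $\tau_{i-2}$ in a Euclidean minimum spanning tree. Finally,
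$$\sum_i\sum_{j\le i}\tau_jn_i\le2K^2\sum_i\tau_{i-2}n_i\le4K^2\ell(V).$$
This proves (9). □

### 4.4 Iterative improvement algorithm

Let $T$ be any spanning tree and $O$ an optimal one. Apply Lemma 5 to $D=T\oplus O$. The partition has at most $2n$ parts, and $w(D)\le2Z(T)$ by (2). Since $\Phi(O)\le OPT$, Lemma 3 yields
$$Z(T)-OPT\le n\Delta_k(T)+\Phi(T)-\Phi(O)\le3n\Delta_k(T)+O\Big(\frac{Z(T)+\Lambda}{\log k}\Big). \tag{10}$$
In case (A) there is thus a constant $C$ such that, for all $T$ and all $k\ge2$,
$$Z(T)-OPT\le3n\Delta_k(T)+\frac{C}{\log k}\,Z(T). \tag{11}$$

Consider the algorithm in Figure 1, with $k$ chosen so that $C/\log k\le\varepsilon/4$.

```
ITERATIVE IMPROVEMENT(k, ε)
1: T ← the spanning tree returned by AM
2: for i ← 1 to ⌈6n/ε⌉ do
3:     T ← a tree of least maximal regret in N_k(T)
4: end for
5: return T
```
**Fig. 1** Iterative improvement with the $k$-exchange neighborhood.

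Throughout the run, $Z(T)\le2\,OPT$. As long as $Z(T)>(1+\varepsilon)OPT$, inequality (11) shows that a move gains at least $\varepsilon\,OPT/(6n)$. So the prescribed number of moves suffices. We have proved the main result.

**Theorem 1** *Fix $\alpha$ and $\beta<\sqrt2$. For all sufficiently large $k$, every $k$-local minimum $T$ of every $(\alpha,\beta)$-instance satisfies*
$$Z(T)\le\big(1+O(1/\log k)\big)OPT.$$
*With a suitable $k=2^{O(1/\varepsilon)}$, the algorithm in Figure 1 returns a $(1+\varepsilon)$-approximate tree in $n^{O(k)}$ arithmetic operations. It is therefore a PTAS for these instances.*

The algorithm uses only the cost intervals and does not need the coordinates of the points.

### 4.5 Two further classes of instances

In a *random Mo(p)-instance*, the $n$ points are independent and uniform in the unit square. Independently for each edge, $\underline c_e$ is uniform in $[(1-p)d_e,d_e)$, and then $\overline c_e$ is uniform in $(\underline c_e,(1+p)d_e]$.

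**Theorem 2** *For every $p\in(0,1)$ there is $C$ such that, with probability tending to 1 as $n\to\infty$, a random Mo(p)-instance satisfies (11) for all $T$ and $k\ge2$. The guarantees of Theorem 1 then hold for this instance.*

*Proof* This is an $\alpha$-instance with $\alpha=1/(1-p)$, and $\ell(V)=O(\sqrt n)$ [10]. By case (B) of (10), it suffices to show that $OPT=\Omega(\sqrt n)$ with high probability.

Divide the square into cells of side $h=1/\lceil\sqrt n\rceil$, and let $a=(1-p)h/20$. A cell is *suitable* if it contains exactly three points, all within $h/4$ of its center, with mutual distances in $[a,(1+p/4)a]$. It is *good* if, in addition, all three intervals contain $I=[(1-p/2)a,a)$.

Each cell is suitable with probability bounded away from zero. Moving one point changes the number of suitable cells by at most 2, so there are $\Omega(n)$ of them with high probability [19]. Given the points, these cells are good independently, each with probability bounded away from zero. Hence $\Omega(n)$ cells are good with high probability.

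As in (1), $Z(T)$ is the integral of the difference between the numbers of components formed by the present edges of $T$ and of $G$, under $S_T$. At a level $t\in I$, no present edge leaves a good triangle. Inside the triangle, no edge of $T$ is present, but at least one other edge is. So each good cell contributes at least $pa/2$ to $Z(T)$, for every $T$. □

The same method bounds the local minima of planar networks, with no restriction on the intervals.

**Theorem 3** *Inequality (11) holds for simple graphs excluding a fixed minor, with arbitrary cost intervals. The constant $C$ depends only on the excluded minor.*

*Proof* Follow the proof of Lemma 5 without the index $i$. Let $D_0$ contain only the edges of width zero, and put $M_j=T$. By (6), $\sum_j\tau_j|Q_j|=O(K^2(w(D)+Z(T)))$.

Replace Step 3 as follows. The key nodes and wires of $T\cup Q_j$, defined as in Lemma 4, form a minor of $G$ with $O(|Q_j|)$ nodes. Divide it by Proposition 1 with $r=\lfloor\sqrt k\rfloor$. The remaining edges of $T$ form trees attached at single nodes. Add each such tree to a region containing its attachment node. Each region has at most $k$ edges of $Q_j$, and the total boundary is $O(|Q_j|k^{-1/4})=O(|Q_j|/K^4)$. Thus (8) holds with $Q_j$ in place of $Q_{ij}$, and (11) follows as before. □

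## 5 The hard instances

For a level $t$, contract the edges with $\overline c_e\le t$ and delete those with $\underline c_e>t$. Let $E_t$ be the remaining edges, and let $\mathrm{rk}_t$ be the rank function of the graphic matroid of this *level graph*. By (1),
$$\Phi(X)=\int\Big(|X\cap E_t|-\mathrm{rk}_t(X\cap E_t)+\mathrm{rk}_t(E_t\setminus X)\Big)dt. \tag{12}$$
Adding an edge of $E_t$ to $X$ changes the integrand by at most 1, and increases it by exactly 1 if the edge is a loop.

Call a spanning tree $T$ *$k$-stable* if $Z(T)=\Phi(T)$ and $\Phi(X)\ge\Phi(T)$ whenever $|X\oplus T|\le2k$. Since $Z\ge\Phi$ on spanning trees, such a tree is a $k$-local minimum. We allow negative costs in the auxiliary instances below.

### 5.1 Simulating a graph by points

**Lemma 6** *Let $I$ be an instance on a simple connected graph $H$. An instance $I'$ on points in the plane can be built in polynomial time in each of these cases:*

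*(a) for fixed $\beta>\sqrt2$, with every interval of $I'$ contained in $[d_e,\beta d_e]$;*

*(b) for fixed $\alpha>1$, with $I'$ an $(\alpha,1)$-instance, provided that $H$ is planar and all intervals of $I$ contain 0.*

*For some $\lambda>0$, it satisfies $OPT(I')=\lambda\,OPT(I)$. Every tree $T'$ of $I'$ yields, in polynomial time, a tree of $I$ with maximal regret at most $Z(T')/\lambda$. Every $k$-stable tree $T$ of $I$ yields a $k$-stable tree of $I'$ with maximal regret $\lambda Z(T)$.*

*Proof* We construct disjoint point sets $V_u$, one for each node $u$ of $H$, and numbers $a<b$ with the following properties.

1. Each $V_u$ has a spanning tree of *connecting edges* with interval $[a,a]$.
2. Each edge $uv$ of $H$ is represented by one edge between $V_u$ and $V_v$. Its interval is transformed into a subinterval of $[a,b]$ by a common affine map of slope $\lambda>0$.
3. Every other edge has lower cost at least $a$, and at least $b$ if it joins different sets.

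Edges of the third kind occur in level graphs only as loops. So (12) gives
$$\Phi_{I'}(X)=\lambda\Phi_I(X\cap E(H))+w(X\setminus E(H)).$$
The first two conclusions follow from (3) and (4). For the third, add the connecting edges to $T$. The resulting tree $T'$ has $\mathrm{ex}(T',T')=0$, and the displayed formula shows that it is $k$-stable.

(a) Number the nodes $1,\dots,q$ and put
$$V_u=\{(x,y)\in\mathbb Z^2:\ |x|,|y|\le2q+1,\ \ x-y=2u\ \text{ or }\ x+y=2u+1\}.$$
These sets are disjoint by parity. The points $(u+v,v-u)\in V_u$ and $(u+v+1,v-u)\in V_v$ are at distance 1. Hence each $V_u$ is connected by edges of length 1 or $\sqrt2$, and every two sets are joined by an edge of length 1. Choose rational numbers $\sqrt2<a<b<\beta$. Give each edge of the third kind a degenerate rational cost in $[\max\{b,d_e\},\beta d_e]$.

(b) Represent $H$ as a minor of a square grid of polynomial size, for example by a visibility representation [23]. The nodes correspond to disjoint subtrees of the grid, and the edges to grid edges between them. Scale the grid to spacing 3. Put points at spacing $1/2$ along the subtrees and the representing grid edges, omitting the midpoint of each representing edge. Assign the two halves of such an edge to the sets of its two ends.

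The resulting gap of length 1 represents the edge of $H$. All other pairs from different sets are at distance at least $3/2$. Take $a=1/2$, $b=5/4$ and the map $t\mapsto1+\lambda t$ with $\lambda$ sufficiently small. Give each edge of the third kind a sufficiently narrow rational interval containing its length and satisfying property 3. □

### 5.2 The classes of graphs

Let $J$ be a connected bipartite graph with sides $V_1,V_2$ and positive node weights $W_v$. For an edge $h=uv$, put $C_h=\max\{W_u,W_v\}$, and let $C_J=\sum_hC_h$. We build $H$ from $J$ by adding a node $z$ and a node $a_h$ for each edge $h$. Its edges are:

- the edges of $J$ and one edge from $z$ to $J$, with interval $[0,0]$;
- a *spoke* $va_h$ with interval $[-W_v,C_h]$, for each end $v$ of $h$;
- a *pin* $za_h$ with interval $[-C_h,3C_h]$, for each $h$.

If $J$ is a tree, then $H-z$ is outerplanar, so $H$ is planar.

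A pin is a loop of the level graph during the second half of its interval. By (12), removing pins from $X$ does not increase $\Phi(X)$. So suppose that $X$ contains no pin. Call a node of $J$ *full* if all its spokes are in $X$. Call $h$ *double* if both spokes at $a_h$ are in $X$.

At a negative level, $\mathrm{rk}_t(E_t\setminus X)$ counts the pins in $E_t$ and the nodes that have spokes in $E_t$ but are not full. Moreover, $X\cap E_t$ is acyclic if no edge is double. At a level $0\le t<C_h$, the three edges at $a_h$ are parallel. They contribute 2 to the integrand if $h$ is double, and 1 otherwise. Hence
$$\Phi(X)\ge2C_J+\sum_{v\text{ not full}}W_v+\sum_{h\text{ double}}C_h, \tag{13}$$
with equality if no edge is double.

Let $T$ consist of all spokes at $V_1$ and a spanning tree of the zero-cost edges. Then $\mathrm{ex}(T,T)=0$. Applying (13) to $T$ and to the set of spokes at $V_2$, we get
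$$Z(T)=2C_J+W(V_2),\qquad OPT\le2C_J+W(V_1). \tag{14}$$

Suppose that $|X\oplus T|\le2k$, and let $Y$ be the set of full nodes in $V_2$. Then $|Y|\le2k$. Each node in its neighborhood $N_J(Y)$ is either not full or incident to a double edge. By (13), $\Phi(X)-\Phi(T)\ge W(N_J(Y))-W(Y)$. Thus $T$ is $k$-stable provided that
$$W(N_J(Y))\ge W(Y)\quad\text{for all }Y\subseteq V_2\text{ with }|Y|\le2k. \tag{15}$$

In the first two classes below, $J$ is obtained by subdividing every edge of a graph $J_0$. The sides $V_1$ and $V_2$ correspond to the nodes and the edges of $J_0$.

1. *Regular graphs.* Let $J_0$ be a connected $r$-regular graph with $q$ nodes and girth greater than $2k$ [9], and let all weights be 1. Any $2k$ edges of $J_0$ form a forest, so (15) holds. Since $C_J=rq$, formula (14) gives $Z(T)/OPT\ge5r/(4r+2)$. This tends to $5/4$ as $r$ grows.

2. *Binary trees.* Let $J_0$ be the complete binary tree of depth $m$, and let $\eta=1/(\log_2k+3)$. A node at depth $i$ has weight $2^{-i}$, and the edge above it has weight $(1+\eta)2^{-i}$. It suffices to check (15) for a connected edge set $Y$. If its top node has depth $i$, then
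$$W(N_J(Y))-W(Y)\ge2^{-i}\Big(1-\eta\sum_{j\ge1}\min\{1,2k2^{-j}\}\Big)\ge0.$$
Here $W(V_1)=m+1$, $W(V_2)=(1+\eta)m$ and $C_J\le4m$. For large $m$, therefore,
$$\frac{Z(T)}{OPT}\ge1+\frac{\eta m-1}{9m+1}\ge1+\frac{\eta}{10}.$$

3. *Plane graphs.* Let $J$ be any connected plane graph, not necessarily bipartite, with $m\ge1$ edges, $f$ faces and unit weights. Keep the spokes, but use one node $z$ in each face. Join it by pins to the nodes $a_h$ on that face, and by zero-cost edges to the nodes of $J$ on that face. Omit the edges of $J$ themselves. The resulting graph is planar.

   The pins connect all face nodes and all nodes $a_h$, while the zero-cost edges connect all face nodes and all nodes of $J$. The same calculation gives (13), with $2m+f-1$ in place of $2C_J$. The nodes that are not full, together with one end of each double edge, cover all edges of $J$. Conversely, taking the spokes at the nodes outside a vertex cover creates no double edge. By (4), $OPT-(2m+f-1)$ is the minimum size of a vertex cover of $J$, which is NP-hard to compute [12].

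### 5.3 The results for the hard instances

Applying Lemma 6(a) to arbitrary instances, and then to class 1, gives the following theorem.

**Theorem 4** *Fix $\alpha\ge\beta>\sqrt2$. Any approximation ratio achievable in polynomial time for $(\alpha,\beta)$-instances is achievable for all simple graphs. In particular, by [16], ratio $1.0025$ is NP-hard. For every $k$ and $\varepsilon>0$, some $(\alpha,\beta)$-instance has a $k$-local minimum $T$ with $Z(T)/OPT\ge5/4-\varepsilon$.*

Classes 2 and 3 are planar, and all their intervals contain 0. Lemma 6(b) therefore shows that the rate in Theorem 1 is tight.

**Theorem 5** *Fix $\alpha>1$. The problem is NP-hard for $(\alpha,1)$-instances. For every $k$, some $(\alpha,1)$-instance has a $k$-local minimum $T$ with*
$$\frac{Z(T)}{OPT}\ge1+\frac1{10(\log_2k+3)}.$$

Every $(1+p,1)$-instance is an *Mo(p)*-instance. After rescaling, so is every instance from Lemma 6(a) with $\beta=1/(1-p)$. Together with Theorem 1, this locates the threshold for the benchmark cost ranges.

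**Corollary 1** *Let $p^*=1-1/\sqrt2\approx0.293$. For fixed $0<p<p^*$, local search is a PTAS for Mo(p)-instances, and the worst ratio of a $k$-local minimum is $1+\Theta(1/\log k)$ as $k\to\infty$. For fixed $p^*<p<1$, there is no PTAS unless P = NP, and this worst ratio is at least $5/4$ for every $k$.*

## 6 Conclusions

For points in the plane with bounded relative uncertainty, local search is an approximation scheme whenever one scenario distorts the distances by a fixed factor below $\sqrt2$. Above this factor, paths can cross without creating regret, and every simple graph can be simulated. Of the three values of $p$ tested in [14], the first lies below the threshold and the other two lie above it. Theorem 2 covers large random instances for all three.

The constants in the proofs are large. The results give no useful upper bound for small $k$, and none for tabu search with single exchanges. It remains open whether single exchanges with uphill moves achieve a similar guarantee in polynomial time. The boundary case $\beta=\sqrt2$ is also open.
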